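# A Cubic Isolation Law for Linear Programs with an Arbitrary Matrix and Gaussian Costs and Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear program in symmetric form is studied. Its matrix is arbitrary, of spectral norm at most one, and its costs and right-hand sides carry independent Gaussian errors with standard deviation $\sigma$. Let $N$ be the total number of variables and constraints. Outside an event of probability exponentially small in $k$, if the program is solvable, then every vertex whose basis differs from the optimal one in $k$ indices loses at least $\sigma^2k^3/(CN^2\ln(eN/k))$ in the objective. The constant $C$ is absolute, and the exponent three cannot be improved. The estimate is extended to infeasible points. For solutions of bounded mean square and feedback functions lying between $-1/s$ and $s$, it follows that the feedback method recovers all but a prescribed fraction of the optimal basis at a parameter value independent of the dimension and of the matrix.

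**Keywords:** linear program, feedback functions, optimal basis, smoothed analysis, isolation lemma, determinantal measure

## 1. INTRODUCTION

We ask how much an approximate solution reveals about the exact solution of the problem

$$\text{maximize } F(x)=c^{\mathrm T}x\ \text{ over } x\in\mathbb R^n\quad\text{subject to}\quad Ax\le b,\quad x\ge0, \tag{1.1}$$

where $A$ is an $m\times n$ matrix and $N=n+m$ is large. The method of feedback functions of A. E. Umnov and E. A. Umnov [1] produces such approximations from a smooth system with a small parameter $\tau$. Its analysis concerns the limit $\tau\to+0$ for one fixed problem and does not say how small $\tau$ must be.

We give an answer free of condition numbers when $b$ and $c$ contain independent Gaussian errors. The matrix is not perturbed, so it may be sparse, structured, or have arbitrarily ill-conditioned bases. All conclusions concern the perturbed problem, on the event that it is solvable.

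## 2. OUTLINE OF THE ESTIMATES FOR THE OPTIMAL BASIS

The problem dual to (1.1) is

$$\text{minimize } G(\Lambda)=b^{\mathrm T}\Lambda\ \text{ over }\Lambda\in\mathbb R^m\quad\text{subject to}\quad A^{\mathrm T}\Lambda\ge c,\quad\Lambda\ge0. \tag{2.1}$$

The pair is called *proper* if both problems are solvable, and $F^*$ is then their common value. Throughout the paper,

$$\|A\|\le1,\qquad b=b^0+\sigma g,\qquad c=c^0+\sigma h. \tag{2.2}$$

Here $A$, $b^0$, $c^0$, and $\sigma>0$ are fixed, $\|A\|$ is the spectral norm, and $g,h$ are independent standard Gaussian vectors. Let $\mathcal P$ be the event that the pair is proper. We say that an assertion holds *up to probability* $\eta$ if the probability that $\mathcal P$ occurs and the assertion fails is at most $\eta$.

We write $t_\pm=\max(\pm t,0)$, $\|v\|$ for the Euclidean norm, and $\|v\|_N=\|v\|/\sqrt N$. The letter $C$ denotes positive absolute constants that may change from line to line.

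Adjoin the slack variables by setting

$$p(x)=(x,\ b-Ax),\qquad r(\Lambda)=(A^{\mathrm T}\Lambda-c,\ \Lambda),\qquad W=[A\ \ I],\qquad V=[-I\ \ A^{\mathrm T}].$$

These vectors run through the solutions of $Wp=b$ and $Vr=c$ in $\mathbb R^N$. A *basis* is a set $B$ of $m$ indices with $\Delta_B=|\det W_B|\ne0$. If $\bar B$ is its complement, then also $|\det V_{\bar B}|=\Delta_B$, since both determinants reduce to the same minor of $A$. Let $p^B$ and $r^B$ be the solutions supported on $B$ and $\bar B$, respectively.

Almost surely, all these basic solutions are nondegenerate. Hence, on $\mathcal P$, exactly one basis $B^*$ has $p^*=p^{B^*}\ge0$ and $r^*=r^{B^*}\ge0$, and it gives the unique solutions $x^*,\Lambda^*$.

For any $x\in\mathbb R^n$, with $p=p(x)$, define the residual and the estimated basis

$$\mathcal E(x)=\frac1N\sum_{i=1}^N\left(\frac{r_i^*|p_i|}{\sigma^2}+\frac{(p_i)_-}{\sigma}\right),\qquad B_\delta(x)=\{i:\ p_i>\sigma\delta\}. \tag{2.3}$$

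Since $r^{*\mathrm T}p(x)=F^*-F(x)$, a feasible point has $\mathcal E(x)=(F^*-F(x))/(\sigma^2N)$.

The main result, Theorem 3.3, states that for $0<\delta\le1$, up to probability $4e^{-\delta N}$,

$$\frac{|B_\delta(x)\,\triangle\,B^*|}{N}\le C\left(\delta+\frac{\ln(e/\delta)}{\delta^2}\,\mathcal E(x)\right)\quad\forall x\in\mathbb R^n. \tag{2.4}$$

Nothing beyond (2.2) is assumed. In particular, there is no bound on $b^0$, $c^0$, the solution, or the ratio $m/n$. For vertices, (2.4) becomes the cubic law stated in the abstract (Corollary 3.1). Errors in both $b$ and $c$ are needed, as the following example shows.

**Example 1.** Let $A=I$, so that the feasible set is the box $0\le x\le b$. If $b=\eta\mathbf 1$ is not perturbed, the losses at all $2^n$ vertices tend to zero with $\eta$. The same happens if $b>0$ and $c=\eta\mathbf 1$ is not perturbed.

In the method of [1], one chooses an increasing feedback function $\Psi$ that maps $(0,\infty)$ onto $\mathbb R$ and solves the componentwise system

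$$A\bar x-b=\tau\Psi(\bar\Lambda),\qquad c-A^{\mathrm T}\bar\Lambda=\tau\Psi(\bar x). \tag{2.5}$$

Its positive solutions $\bar x(\tau),\bar\Lambda(\tau)$ form the *saddle trajectory*. The two functions used in [1], $\ln s$ and $(s-1/s)/2$, satisfy

$$-1/s\le\Psi(s)\le s\quad\forall s>0. \tag{2.6}$$

For such functions, fixed $\sigma$, and solutions of bounded mean square, the trajectory misclassifies a fraction $O((\tau\ln(1/\tau))^{1/3})$ of the indices, uniformly in $N$ and $A$. For the second function, it also converges to $x^*$ in the mean absolute error with the same uniformity, at a logarithmic rate (Theorem 3.5).

Earlier estimates are of several kinds. Hoffman's bound [2] contains a constant that depends on the matrix and can be arbitrarily large. Spielman and Teng [3] separate the optimal vertex from the others when the matrix is perturbed, and Anagnostides and Sandholm [4] prove an error bound for perturbed matrix games. Xiong [5] bounds the time in which a first-order method finds the optimal basis in a version of Todd's model [6], with a random matrix and a planted solution. These three results reach the exact solution, but they require a random matrix, and their constants grow polynomially with the dimension.

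The isolation lemma [7] and its smoothed versions [8, 9] need only random costs, but concern 0/1 solutions. A cubic relation between excess cost and distance from the optimum was predicted by Aldous and Percus [10] for random matchings and tours, from simulations and the cavity method. Estimate (2.4) shows that, up to a logarithm, no matrix gives slower growth in model (2.2). We know of no earlier dimension-free estimate of this kind for a general fixed matrix.

The proof begins with a change of variables from the data to the solution, an idea also used in [3]. We then decouple the components by the Hubbard–Stratonovich transformation, in the way it is applied to spin systems in [11]. The law of the optimal basis turns out to be a mixture of determinantal measures (see [12] for these measures). A pair of bases $B,B'$ is then counted from the side of $B$ or of $B'$, according to the ratio of their determinants. This is how the matrix disappears from the estimate.

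## 3. PROOF OF THE ESTIMATES FOR THE OPTIMAL BASIS

Multiplying $b$, $c$, $x$, and $\sigma$ by a common positive number does not change the quantities in (2.3). We may therefore take $\sigma=2$ when convenient. Note that $\|W\|,\|V\|\le2$.

Put

$$\chi(t,s)=e^{ts-s^2/2},\qquad \frac1{\rho(t)}=\int_0^\infty\chi(t,s)\,ds.$$

Let $\nu_t$ be the law on $(0,\infty)$ with density $\rho(t)\chi(t,s)$. It is the normal law with mean $t$ and variance one, conditioned to be positive. We use the following standard properties.

1. The function $\rho$ decreases, and $\rho(t)\ge e^{-t^2/2}/\sqrt{2\pi}$. Both $\rho(t)$ and the density of $\nu_t$ are at most $1+t_-$.
2. The mean of $\nu_t$ is $t+\rho(t)$. By log-concavity, $\nu_t((s,\infty))\le e^{-\rho(t)s}$ for $s\ge0$.
3. Under a product of laws $\nu_t$, or under the standard Gaussian law, an $L$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$. This is the concentration inequality for uniformly log-concave measures [13].

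**Theorem 3.1.** *Let (2.2) hold with $\sigma=2$. On an extension of the probability space, there are two mutually independent standard Gaussian vectors $\gamma,\gamma'\in\mathbb R^N$ with the following property. Put $\alpha=p^*+\gamma$ and $\beta=r^*+\gamma'$ on $\mathcal P$. Given $\mathcal P$, $\alpha$, and $\beta$, the probability that $B^*=B$ is proportional to*

$$\Delta_B^2\prod_{i\in B}\rho(\alpha_i)^{-1}\prod_{i\notin B}\rho(\beta_i)^{-1}.$$

*Given also $B^*$, the variables $p_i^*$ ($i\in B^*$) and $r_i^*$ ($i\notin B^*$) are independent, with laws $\nu_{\alpha_i}$ and $\nu_{\beta_i}$, respectively.*

**Proof.** 1. For $p,r\in\mathbb R^N$, let $f(p,r)$ be the density of $(b,c)$ at the point $(Wp,Vr)$. The substitution $b=W_Bp_B$, $c=V_{\bar B}r_{\bar B}$ has Jacobian $\Delta_B^2$. Thus, on the event $B^*=B$, the vector $(p_B^*,r_{\bar B}^*)$ has density $\Delta_B^2f(p,r)$ on the positive orthant, where $p_{\bar B}=0$ and $r_B=0$.

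2. Let $\Gamma=(I-W^{\mathrm T}W/4)^{1/2}$, and let $\tilde g\in\mathbb R^N$ be a standard Gaussian vector independent of $(b,c)$. Then

$$\gamma=\Gamma\tilde g-W^{\mathrm T}g/2$$

is standard Gaussian. For later use, note that

$$\gamma^{\mathrm T}d=\tilde g^{\mathrm T}d\quad\forall d\in\ker W. \tag{3.1}$$

On $\mathcal P$, put $\zeta=\Gamma p^*+\tilde g$. Since $2g=Wp^*-b^0$, we have $\alpha=\Gamma\zeta+W^{\mathrm T}b^0/4$. With this relation between $\alpha$ and $\zeta$, the identity

$$\tfrac14\|Wp-b^0\|^2+\|\zeta-\Gamma p\|^2=\|p\|^2-2\alpha^{\mathrm T}p+\|\zeta\|^2+\tfrac14\|b^0\|^2$$

holds for all $p$ and $\zeta$. Construct $\gamma'$ and $\zeta'$ in the same way from $V$, $h$, and one more independent Gaussian vector.

3. Multiply $f(p,r)$ by the conditional densities of $\zeta$ and $\zeta'$. By the identity, the product equals $\prod_i\chi(\alpha_i,p_i)\chi(\beta_i,r_i)$ times a positive function of $(\zeta,\zeta')$ alone. Let $M$ be the image, under $(\zeta,\zeta')\mapsto(\alpha,\beta)$, of the measure with that function as its density. Then

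$$f(p,r)=\int\prod_{i=1}^N\chi(\alpha_i,p_i)\chi(\beta_i,r_i)\,M(d\alpha,d\beta)\quad\forall p,r\in\mathbb R^N, \tag{3.2}$$

and the joint law of $(B^*,p^*,r^*,\alpha,\beta)$ on $\mathcal P$ is

$$\Delta_B^2\prod_{i\in B}\chi(\alpha_i,p_i)\,dp_i\prod_{i\notin B}\chi(\beta_i,r_i)\,dr_i\;M(d\alpha,d\beta),\qquad p_B>0,\quad r_{\bar B}>0. \tag{3.3}$$

Both assertions follow from (3.3). ∎

Each pair $(p_i^*,r_i^*)$ lies on one of the two positive half-axes of the plane. Let $\mathfrak m_0$ be Lebesgue measure on the half-axis $\{(s,0):s>0\}$, and let $\mathfrak n_0$ be Lebesgue measure on $\{(0,t):t>0\}$. For nonnegative measures $\mathfrak m,\mathfrak n$ on the plane, define

$$J(\mathfrak m,\mathfrak n)=\sum_B\Delta_B^2\int f(p,r)\prod_{i\in B}(\mathfrak m_0+\mathfrak m)(dp_i,dr_i)\prod_{i\notin B}(\mathfrak n_0+\mathfrak n)(dp_i,dr_i),$$

and put $\|\mathfrak m\|=\int(1+s_-+t_-)\,\mathfrak m(ds,dt)$. Then $J(0,0)$ is the probability of $\mathcal P$. The next theorem bounds the effect of the added mass.

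**Theorem 3.2.** *Under (2.2) with $\sigma=2$, we have $J(\mathfrak m,\mathfrak n)\le\exp\big(2N(\|\mathfrak m\|+\|\mathfrak n\|)\big)$.*

**Proof.** Put $\hat{\mathfrak m}_i=\int\chi(\alpha_i,s)\chi(\beta_i,t)\,\mathfrak m(ds,dt)$, and define $\hat{\mathfrak n}_i$ likewise. Substituting (3.2) and comparing with (3.3), we obtain

$$J(\mathfrak m,\mathfrak n)=\mathsf E\Big[1_{\mathcal P}\prod_{i\in B^*}\big(1+\rho(\alpha_i)\hat{\mathfrak m}_i\big)\prod_{i\notin B^*}\big(1+\rho(\beta_i)\hat{\mathfrak n}_i\big)\Big].$$

Let $i\in B^*$. Then $\beta_i=\gamma_i'$ and $\alpha_i\ge\gamma_i$. For $s\ge0$, property 1 gives $\rho(\alpha_i)\chi(\alpha_i,s)\le1+|\gamma_i|$. For $s<0$, this product decreases in $\alpha_i$, so it is at most $(1+|\gamma_i|)\chi(\gamma_i,s)$. Therefore,

$$\rho(\alpha_i)\hat{\mathfrak m}_i\le X_i:=(1+|\gamma_i|)\int\chi(\gamma_i,-s_-)\chi(\gamma_i',t)\,\mathfrak m(ds,dt).$$

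Multiplication by $\chi(\cdot,s)$ shifts the standard normal law by $s$. Hence $\mathsf EX_i\le\int(2+s_-)\,d\mathfrak m\le2\|\mathfrak m\|$.

Symmetrically, for $i\notin B^*$ we have $\rho(\beta_i)\hat{\mathfrak n}_i\le Y_i$, where $Y_i$ is a function of $(\gamma_i,\gamma_i')$ with $\mathsf EY_i\le2\|\mathfrak n\|$. The pairs $(X_i,Y_i)$ are defined for all $i$ on the whole probability space and are independent. Thus

$$J(\mathfrak m,\mathfrak n)\le\mathsf E\prod_{i=1}^N(1+X_i+Y_i)\le(1+2\|\mathfrak m\|+2\|\mathfrak n\|)^N.\qquad∎$$

We will use the optimal tableau $T=W_{B^*}^{-1}W_{\bar B^*}$. Every solution of $Wp=b$ satisfies

$$p_{B^*}=p^*_{B^*}-Tp_{\bar B^*}. \tag{3.4}$$

If $B'$ is obtained from $B^*$ by removing a set $Z$ and adding a set $R$ of the same size, then $|\det T_{ZR}|=|\det W_{B'}|/\Delta_{B^*}$.

**Theorem 3.3.** *Let (2.2) hold, and let $0<\delta\le1$. Up to probability $4e^{-\delta N}$, inequality (2.4) holds for all $x\in\mathbb R^n$ simultaneously.*

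**Proof.** 1. Take $\sigma=2$ and $\mu=\delta^2/\ln(e/\delta)$. On the affine space $Wp=b$, consider

$$\Phi(p)=\sum_{i\in B^*}\Big(1-\frac{(p_i)_+}{4\delta}\Big)_+-\frac1\mu\sum_{i=1}^Nr_i^*|p_i|-\frac1\delta\sum_{i=1}^N(p_i)_-.$$

The intersection of this space with a closed orthant is a polyhedron containing no lines. On it, $\Phi$ is convex and bounded above, so it attains its maximum at a vertex [14, Corollary 32.3.4]. Each such vertex is a basic solution. Consequently,

$$\sup e^{\Phi}\le\Xi:=\sum_{B'}\exp\Phi(p^{B'}),$$

where the sum is over all bases, feasible or not.

Write $p'=p^{B'}$, $Z=B^*\setminus B'$, and $R=B'\setminus B^*$. Then

$$\exp\Phi(p')=e^{|R|}\prod_{i\in B^*\cap B'}u(p_i')\prod_{i\in R}v(p_i',r_i^*),$$

where

$$u(s)=\exp\Big(\big(1-\tfrac{s_+}{4\delta}\big)_+-\tfrac{s_-}{\delta}\Big),\qquad v(s,t)=\exp\Big(-\tfrac{t|s|}{\mu}-\tfrac{s_-}{\delta}\Big).$$

Note that $u\le e$ everywhere and $u\le1$ outside $[-\delta,4\delta]$. Also, $\int(1+s_-)v(s,t)\,ds\le2\mu/t$ for $t>0$.

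Put $\theta(t)=t+1+\delta/t$. Split $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ contains the bases with

$$\Delta_{B'}/\Delta_{B^*}\le\prod_{i\in R}\theta(r_i^*). \tag{3.5}$$

2. To estimate $\Xi_1$, condition on $\alpha,\beta,B^*,r^*$. These data determine which bases satisfy (3.5). By Theorem 3.1, the variables $p_i^*$, $i\in B^*$, are then independent, with densities at most $D_i=1+(\alpha_i)_-$.

Fix $B'$. By (3.4), $p_Z^*=T_{ZR}p_R'$, so the density of $p_R'$ is at most $|\det T_{ZR}|\prod_{i\in Z}D_i$. For $i\in B^*\cap B'$, the difference $p_i'-p_i^*$ depends only on $p_Z^*$. Given $p_Z^*$, the factors $u(p_i')$ are therefore independent, with means at most $1+9\delta D_i$. Using (3.5) and $|Z|=|R|$, we bound the conditional mean of $\exp\Phi(p')$ by

$$\prod_{i\in B^*\cap B'}(1+9\delta D_i)\prod_{i\in Z}2e\delta D_i\prod_{i\in R}\frac{\mu\,\theta(r_i^*)}{\delta\,r_i^*}.$$

Summation over all $Z$ and $R$ gives

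$$\mathsf E[\Xi_1\mid\alpha,\beta,B^*,r^*]\le\prod_{i\in B^*}(1+15\delta D_i)\prod_{i\notin B^*}\Big(1+\frac{\mu\,\theta(r_i^*)}{\delta\,r_i^*}\Big). \tag{3.6}$$

We have $D_i\le1+|\gamma_i|$, and $\|\gamma\|_N\le3$ up to probability $e^{-N}$. In that case the first product is at most $e^{60\delta N}$.

For the second product, define

$$\phi(t)=\begin{cases}2\sqrt{\delta/t},&0<t<\delta,\\ 3\mu/(\delta t),&\delta\le t<1,\\ 0,&t\ge1.\end{cases}$$

Then $\int\phi\le7\delta$, and $1+\mu\theta(t)/(\delta t)\le(1+3\delta)(1+\phi(t))^4$ in each of the three ranges. By Theorem 3.2,

$$\mathsf E\Big[1_{\mathcal P}\prod_{i\notin B^*}(1+\phi(r_i^*))\Big]=J(0,\phi\,\mathfrak n_0)\le e^{14\delta N}.$$

Thus, up to probability $e^{-\delta N}$,

$$\prod_{i\notin B^*}(1+\phi(r_i^*))\le e^{15\delta N},\quad\text{and hence}\quad|\{i\notin B^*:\ r_i^*<\delta\}|\le15\delta N. \tag{3.7}$$

The right-hand side of (3.6) is then at most $e^{C\delta N}$. By Markov's inequality, $\Xi_1$ exceeds $e^{\delta N}$ times its conditional mean with probability at most $e^{-\delta N}$. Altogether, $\Xi_1\le e^{C\delta N}$ up to probability $3e^{-\delta N}$.

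3. Multiply each term of $\Xi_2$ by $\Delta_{B'}/\big(\Delta_{B^*}\prod_{i\in R}\theta(r_i^*)\big)$, which exceeds one. Sum over the possible values $B$ of $B^*$, and retain from the optimality of $B$ only the condition $r^B\ge0$. With $R=B'\setminus B$, this gives

$$\mathsf E[1_{\mathcal P}\Xi_2]\le\sum_{B,B'}\frac{\Delta_{B'}}{\Delta_B}\,\mathsf E\Big[1_{\{r^B\ge0\}}\prod_{i\in B\cap B'}u(p_i^{B'})\prod_{i\in R}\frac{e\,v(p_i^{B'},r_i^B)}{\theta(r_i^B)}\Big].$$

In the term $(B,B')$, substitute $b=W_{B'}p_{B'}$ and $c=V_{\bar B}r_{\bar B}$. The Jacobian is $\Delta_{B'}\Delta_B$. The term becomes $\Delta_{B'}^2$ times the integral of $f$ against a product of the following measures in the planes $(s,t)=(p_i,r_i)$:

- for $i\in B'\cap B$, the measure $u(s)\,ds$ on the axis $t=0$;
- for $i\in B'\setminus B$, the measure $\dfrac{e\,v(s,t)}{\delta\,\theta(t)}\,ds\,dt$ on the half-plane $t>0$;
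- for $i\in B\setminus B'$, the mass $\delta$ at the origin;
- for $i\notin B\cup B'$, the measure $\mathfrak n_0$.

The inserted factors $\delta$ and $1/\delta$ cancel because $|B\setminus B'|=|B'\setminus B|$.

Let $\mathfrak m$ be the sum of the first two measures minus $\mathfrak m_0$. It is nonnegative, since $u\ge1$ on $(0,\infty)$. Let $\mathfrak n$ be the third measure. Distinct pairs $(B,B')$ give distinct terms in the expansion of the products defining $J(\mathfrak m,\mathfrak n)$, so $\mathsf E[1_{\mathcal P}\Xi_2]\le J(\mathfrak m,\mathfrak n)$. Moreover,

$$\|\mathfrak n\|=\delta,\qquad\|\mathfrak m\|\le C\delta+\frac{2e\mu}{\delta}\int_0^\infty\frac{dt}{t^2+t+\delta}\le C\delta.$$

Theorem 3.2 and Markov's inequality show that $\Xi_2\le e^{C\delta N}$ up to probability $e^{-\delta N}$.

4. Up to probability $4e^{-\delta N}$, we now have (3.7) and

$$\Xi\le2e^{C\delta N}. \tag{3.8}$$

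We may assume that $\delta N\ge1$, since otherwise the probability bound exceeds one. Then $\Phi\le C\delta N$ everywhere.

Each $i\in B^*$ with $p_i\le2\delta$ contributes at least $1/2$ to the first sum in $\Phi$. Therefore,

$$|B^*\setminus B_\delta(x)|\le C\delta N+CN\mathcal E(x)/\mu.$$

Each $i\in B_\delta(x)\setminus B^*$ has either $r_i^*<\delta$ or $r_i^*|p_i|\ge2\delta^2$. By (3.7), there are at most $15\delta N+2N\mathcal E(x)/\delta^2$ such indices. Adding the two bounds proves (2.4). ∎

For $0<\varepsilon\le1$, put $\delta(\varepsilon)=(\varepsilon\ln(e/\varepsilon))^{1/3}$. If $\delta=\delta(\varepsilon)$ and $\mathcal E(x)\le\varepsilon$, the right-hand side of (2.4) is at most $C\delta(\varepsilon)$.

**Corollary 3.1.** *Let (2.2) hold, and let $1\le k\le N$. Up to probability $4e^{-k/C}$, every vertex $x$ of the feasible set whose basis $B$ has $|B^*\setminus B|\ge k$ satisfies*

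$$F^*-F(x)\ge\frac{\sigma^2k^3}{CN^2\ln(eN/k)}. \tag{3.9}$$

*For $0<\varepsilon\le1$, up to probability $4e^{-\delta(\varepsilon)N}$, at most $e^{C\delta(\varepsilon)N}$ vertices have $F^*-F(x)\le\varepsilon\sigma^2N$.*

**Proof.** At a vertex, $B_\delta(x)\subset B$. Let $C_0\ge1$ be the constant in (2.4), and take $\delta=k/(2C_0N)$. Then (2.4) gives $\mathcal E(x)\ge\delta^3/\ln(e/\delta)$, which implies (3.9). For the second assertion, take $\delta=\delta(\varepsilon)$. Each vertex in question contributes at least $e^{-4\varepsilon N/\mu}\ge e^{-4\delta N}$ to $\Xi$, and (3.8) applies. ∎

We next pass from the basis to the values of the variables. This step requires a bound on their size.

**Theorem 3.4.** *Let (2.2) hold, $K\ge\sigma$, and $0<\varepsilon\le1$. Up to probability $C\exp(-\varepsilon^{1/5}N)$, the following is true. If $\|p^*\|_N\le K$, then every $p=p(x)$ with $\|p\|_N\le K$ and $\mathcal E(x)\le\varepsilon$ satisfies*

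$$\frac1N\sum_{i=1}^N|p_i-p_i^*|\le\frac{CK^2}{\sigma\sqrt{\ln(e/\varepsilon)}}. \tag{3.10}$$

*If also $\varepsilon\le(\sigma/(2K))^{C_1}$, where $C_1$ is a suitable absolute constant, then*

$$\frac1N\sum_{i:\ p_i^*\le\sigma\sqrt{\ln(1/\varepsilon)}/27}|p_i-p_i^*|\le\sigma\varepsilon^{1/1000}. \tag{3.11}$$

**Proof.** Take $\sigma=2$, so that $K\ge2$. If $\varepsilon>K^{-C_1}$, then (3.10) follows from $\|p-p^*\|_N\le2K$. Assume that $\varepsilon\le K^{-C_1}$, and put $\delta=\varepsilon^{1/5}$ and $\kappa=\delta^{1/4}$. For large $C_1$, the numbers $K$ and $\ln(1/\delta)$, and all absolute constants below, are at most $\delta^{-1/10000}$. Each of the finitely many events used below holds up to probability $Ce^{-\delta N}$.

The vector $p-p^*$ belongs to the set

$$\mathcal D=\Big\{d\in\ker W:\ \|d\|_N\le2K,\ \ \sum_ir_i^*|d_i|\le4\varepsilon N\Big\}.$$

1. We first show that $\mathcal D$ has a small net. Let $\omega(t)=\delta/(1+t)^2$ and $\tilde T_{ij}=T_{ij}\sqrt{\omega(p_i^*)\omega(r_j^*)}$. By the Cauchy–Binet formula,

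$$\det(I+\tilde T^{\mathrm T}\tilde T)=\sum_{B'}\frac{\Delta_{B'}^2}{\Delta_{B^*}^2}\prod_{i\in B^*\setminus B'}\omega(p_i^*)\prod_{j\in B'\setminus B^*}\omega(r_j^*).$$

Integrate against the density $\Delta_B^2f$ and group the terms by $B'$. The expectation on $\mathcal P$ is at most $J(\omega\mathfrak n_0,\omega\mathfrak m_0)\le e^{4\delta N}$. We may thus assume that $\tilde T$ has at most $8\delta N$ singular values greater than one.

At most $\delta N$ components of $p^*$ exceed $K/\sqrt\delta$. It follows that $T'=T\,\mathrm{diag}(1+r_j^*)^{-1}$ has at most $9\delta N$ singular values greater than $2K\delta^{-3/2}$. This property and (3.7), which we also assume, depend only on $(B^*,r^*)$.

For $d\in\mathcal D$, let $S$ consist of the indices $j\notin B^*$ with $r_j^*<\delta$ or $r_j^*|d_j|>4\varepsilon/\delta$. Then $|S|\le16\delta N$, and $(1+r_j^*)|d_j|\le8\delta^3$ for the other $j\notin B^*$. In particular,

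$$\frac1N\sum_{j\notin B^*}|d_j|\le CK\sqrt\delta. \tag{3.12}$$

Since $d_{B^*}=-Td_{\bar B^*}$, the vector $d$ lies within $16K\delta^{3/2}+8\delta^3\le\delta$ of a subspace of dimension at most $25\delta N$, in the norm $\|\cdot\|_N$. This subspace is spanned by the edge directions indexed by $S$ and the left singular vectors of $T'$ belonging to its large singular values.

Count the sets $S$ and cover a ball in each subspace. We obtain a $2\delta$-net for $\mathcal D$ with at most $\exp(C\delta N\ln(1/\delta))$ points, all of norm at most $3K$. The net depends only on $(B^*,r^*)$.

2. Put $\rho_i=\rho(\alpha_i)\le1+|\gamma_i|$, and let $\mathsf E'$ denote expectation given $\alpha,\beta,B^*,r^*$. For fixed $d$, consider

$$\frac1N\sum_{i\in B^*}\big[(p_i^*+d_i)_--\mathsf E'(p_i^*+d_i)_-\big],\qquad\frac1N\sum_{i\in B^*}(p_i^*-\alpha_i-\rho_i)d_i,\qquad\frac1N\tilde g^{\mathrm T}d. \tag{3.13}$$

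The first two quantities are centered under $\mathsf E'$ by Theorem 3.1 and property 2. The third is centered Gaussian given $(b,c)$. By property 3, at any point of the net each of them exceeds $\kappa$ in modulus with conditional probability at most $2\exp(-\kappa^2N/(18K^2))$.

Take the union bound over the net. When $\|\gamma\|_N,\|\tilde g\|_N\le3$, the three quantities are $C$-Lipschitz in $d$ for the norm $\|\cdot\|_N$. We may therefore assume that they are at most $2\kappa$ in modulus on all of $\mathcal D$.

Let $\ell=\sqrt{2\ln(1/\delta)}$. Since $\mathsf E(|\gamma_i|-\ell)_+^2\le\delta$, property 3 allows us to assume that $\|(|\gamma|-\ell)_+\|_N\le C\sqrt\delta$. Then

$$\frac1N\sum_i(1+|\gamma_i|)a_i\le\frac{2\ell}N\sum_ia_i+\kappa\quad\text{whenever } a\ge0,\ \|a\|_N\le2K. \tag{3.14}$$

3. Now let $d=p-p^*$. By (3.12) and (3.14), $N^{-1}\sum_{j\notin B^*}(1+|\gamma_j|)|d_j|\le2\kappa$. Use $p_i^*-\alpha_i=-\gamma_i$, identity (3.1), and the last two quantities in (3.13). They give

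$$\Big|\frac1N\sum_{i\in B^*}\rho_id_i\Big|\le6\kappa. \tag{3.15}$$

Put $a_i=(d_i)_-$. By property 2, with $d_i$ treated as a fixed number,

$$\mathsf E'(p_i^*+d_i)_-\ge\int_0^{a_i}(1-e^{-\rho_is})\,ds\ge\tfrac14\min(\rho_ia_i^2,\,a_i).$$

Since $\sum_i(p_i)_-\le2\varepsilon N$, the first quantity in (3.13) yields

$$\frac1N\sum_{i\in B^*}\min(\rho_ia_i^2,a_i)\le C\kappa.$$

By the Cauchy–Schwarz inequality, the indices with $\rho_ia_i\le1$ contribute at most $C\sqrt\kappa$ to $N^{-1}\sum_{i\in B^*}\rho_ia_i$. By (3.14), the others contribute at most $C\ell\kappa$. Since $|d_i|=d_i+2a_i$, inequality (3.15) now gives

$$\frac1N\sum_{i\in B^*}\rho_i|d_i|\le C\delta^{1/8}.$$

4. Put $H=\frac16\sqrt{\ln(1/\delta)}$, which exceeds the cutoff in (3.11). If $p_i^*\le H$ and $\gamma_i\le H$, then $\rho_i\ge\delta^{1/18}/\sqrt{2\pi}$ by property 1. By Chernoff's bound, we may assume that at most $3\delta^{1/72}N$ indices have $\gamma_i>H$. Hence

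$$\frac1N\sum_{i:\ p_i^*\le H}|d_i|\le C\delta^{1/8-1/18}+2\kappa+4K\delta^{1/144}\le\delta^{1/200}.$$

This proves (3.11). At most $NK^2/H^2$ indices have $p_i^*>H$, and they add at most $2K^2/H$. This proves (3.10). ∎

These results apply to the saddle trajectory once its residual has been estimated.

**Theorem 3.5.** *Let (2.2) and (2.6) hold. Let $K\ge\max(1,\sigma)$, $\varepsilon=16\tau K^2/\sigma^2\le1$, and $\delta=\delta(\varepsilon)$. Up to probability $4e^{-\delta N}$, if $\|p^*\|_N,\|r^*\|_N\le K$, then the positive solution of (2.5) satisfies*

$$|B_\delta(\bar x(\tau))\,\triangle\,B^*|\le CN\big(\varepsilon\ln(e/\varepsilon)\big)^{1/3}.$$

*Suppose also that $\Psi(s)\ge(s-1)/2$ for $s\ge1$, as is the case for $(s-1/s)/2$. Then, under the same condition on $p^*,r^*$ and up to probability $C\exp(-\varepsilon^{1/5}N)$,*

$$\frac1N\sum_{j=1}^n|\bar x_j(\tau)-x_j^*|\le\frac{CK^2}{\sigma\sqrt{\ln(e/\varepsilon)}}.$$

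**Proof.** 1. Write $z=(x,\Lambda)$ and $w=(A^{\mathrm T}\Lambda-c,\ b-Ax)$. System (2.5) says that $\bar w=-\tau\psi$, where $\psi=\Psi(\bar z)$. The linear part of the map $z\mapsto w$ is skew-symmetric, so $(\bar z-z^*)^{\mathrm T}(\bar w-w^*)=0$. Together with $z^{*\mathrm T}w^*=0$, this gives

$$\bar z^{\mathrm T}w^*+\tau z^{*\mathrm T}\psi_-+\tau\bar z^{\mathrm T}\psi_+=\tau\bar z^{\mathrm T}\psi_-+\tau z^{*\mathrm T}\psi_+. \tag{3.16}$$

All five terms are nonnegative. By (2.6), $\bar z^{\mathrm T}\psi_-\le N$ and $\bar z^{\mathrm T}\psi_+\ge\|\psi_+\|^2$. Since $\|z^*\|_N\le2K$, we obtain $\|\psi_+\|_N^2\le1+2K\|\psi_+\|_N$, and so $\|\psi_+\|_N\le3K$.

2. The right-hand side of (3.16) is therefore at most $7\tau NK^2$. For $p=p(\bar x)$,

$$\sum_ir_i^*|p_i|\le\bar z^{\mathrm T}w^*+\tau z^{*\mathrm T}(\psi_-+\psi_+)\le13\tau NK^2,\qquad\sum_i(p_i)_-\le3\tau NK.$$

Thus $\mathcal E(\bar x)\le\varepsilon$, and Theorem 3.3 gives the first assertion. Under the additional condition, $\bar z_i\le1+2(\psi_i)_+$. Hence $\|\bar x\|_N\le7K$ and $\|p\|_N\le13K$. Theorem 3.4, with $13K$ in place of $K$, gives the second assertion. ∎

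Estimate (2.4) holds for all points simultaneously, so it also applies to other methods.

**Corollary 3.2.** *Let (2.2) hold, and let $K\ge\sigma$ and $0<\delta\le1$ be given. Using $O(K^2\sigma^{-2}\delta^{-3}\ln(e/\delta))$ multiplications by $A$ and $A^{\mathrm T}$, and as many vector operations, one can compute a point $x$ with the following property. Up to probability $4e^{-\delta N}$, if $\|p^*\|_N,\|r^*\|_N\le K$, then $|B_\delta(x)\,\triangle\,B^*|\le C\delta N$.*

**Proof.** Consider the Lagrangian $c^{\mathrm T}x+\Lambda^{\mathrm T}(b-Ax)$ on nonnegative vectors with $\|x\|_N,\|\Lambda\|_N\le3K$. For a saddle problem with a 1-Lipschitz operator on a convex compact set of diameter $D$, the average of $j$ extragradient iterates has duality gap at most $CD^2/j$ [15]. Here this implies

$$F^*-F(x)+3K\sqrt N\,\|p_-\|\le CK^2N/j.$$

Since $\sum_ir_i^*|p_i|=F^*-F(x)+2r^{*\mathrm T}p_-$, we get $\mathcal E(x)\le CK^2/(\sigma^2j)$. It remains to apply (2.4). ∎

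For fixed $K/\sigma$ and $\delta$, the work is thus linear in $N$ and the number of nonzero entries of $A$.

We finish with two examples on the accuracy of the estimates. They concern general approximate solutions. We do not claim that the rates in Theorem 3.5 are optimal for the saddle trajectory itself.

**Example 2.** The exponent three in (3.9) cannot be lowered. Let $m=Ln$, where $L$ is a large absolute integer, and let $\sigma=1$, $\ell=\ln N$, and $N^{2/3}\le k\le N/\ell^3$. We construct data (2.2) for which, with probability tending to one as $n\to\infty$, the pair is proper and some vertex satisfies

$$|B^*\setminus B|>k,\qquad F^*-F(x)\le C\ell^7k^3/N^2. \tag{3.17}$$

1. Draw the entries of $A$ independently from the centered normal law with variance $1/(9m)$, and denote its rows by $a_i$. Put $c^0=0$ and $b^0=\ell\mathbf 1+NA\mathbf 1$. In the variable $y=x-N\mathbf 1$, the row constraints become $Ay\le b':=\ell\mathbf 1+g$. With probability tending to one,

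$$\|A\|\le1,\qquad\ell/2\le b_i'\le2\ell\quad\forall i,\qquad\max_ia_iy\ge\frac{\|y\|}{C\sqrt N}\quad\forall y.$$

For the last inequality, use symmetrization and contraction. They bound by $4/\sqrt L$ the expected supremum, over unit vectors $y$, of the deviation of $m^{-1}\sum_i(3\sqrt m\,a_iy)_+$ from $1/\sqrt{2\pi}$. Property 3 then applies.

The polyhedron $Ay\le b'$ therefore contains the origin and lies in the ball of radius $C\ell\sqrt N$, so the constraints $x\ge0$ are never active. Each of its vertices has norm at least $\ell\sqrt n/2$.

2. Let $y^*$ maximize $h^{\mathrm T}y$ on this polyhedron, and let $I^*$ be its set of active rows. Condition on $b',h,I^*,A_{I^*}$, assuming that $b'$, $A_{I^*}$, and $y^*$ obey the bounds above. The remaining rows are independent Gaussian vectors conditioned on $a_iy^*<b_i'$.

Fix an exchange of at most $k$ active rows, and condition also on the entering rows. There are at most $N^{2k}$ exchanges. Write the resulting basic solution as $y^*+d$, where $d=ty^*+d^\perp$ and $d^\perp\perp y^*$. Put $s=\|d^\perp\|/\sqrt N$. At least $n/2$ active rows annihilate $d$, which gives $|t|\le Cs/\ell$ and $\|d\|\le Cs\sqrt N$.

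For any row not yet fixed, the event $b_i'-a_iy^*<\min(s,\ell)$ has probability at least $\min(s/\ell,1)/C$. On this event, $|t\,a_iy^*|\le Cs$. The independent normal variable $a_id^\perp$ has standard deviation of order $s$, so it makes $a_id>s$ with probability at least $1/C$. The row is then violated.

Thus $y^*+d$ is feasible with probability at most $\exp(-N\min(s/\ell,1)/C)$. By the union bound, with probability tending to one, all vertices within $k$ exchanges have $\|d\|\le Ck\ell^2/\sqrt N$. Let $h'$ be a new independent standard Gaussian vector. Another union bound shows that all these vertices satisfy

$$h'^{\mathrm T}d\le C\ell^{5/2}k^{3/2}N^{-1/2}. \tag{3.18}$$

3. Define a small angle $\vartheta$ by $\sin\vartheta=\ell^3(k/N)^{3/2}$. The vectors $c'=h\cos\vartheta+h'\sin\vartheta$ and $h''=h'\cos\vartheta-h\sin\vartheta$ are independent and standard Gaussian. Let $y'$ be the vertex maximizing $c'^{\mathrm T}y$.

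With probability tending to one, the point $y=c'$ is feasible, and so $n/2\le c'^{\mathrm T}y'\le C\ell N$. Furthermore,

$$h'^{\mathrm T}(y'-y^*)=\sin\vartheta\;c'^{\mathrm T}y'+\cos\vartheta\;h''^{\mathrm T}y'-h'^{\mathrm T}y^*.$$

By independence, the last two terms are $O(\ell^2\sqrt N)=o(N\sin\vartheta)$ with probability tending to one. The left-hand side therefore lies between $N\sin\vartheta/C$ and $C\ell N\sin\vartheta$.

The lower bound violates (3.18), so $y'$ is more than $k$ exchanges away from $y^*$. Since $c'^{\mathrm T}(y'-y^*)\ge0$, the upper bound gives

$$h^{\mathrm T}(y^*-y')\le\tan\vartheta\;h'^{\mathrm T}(y'-y^*)\le C\ell^7k^3/N^2.$$

By Fubini's theorem, $A$ can now be fixed, which proves (3.17).

**Example 3.** The logarithm in Theorem 3.4 cannot be avoided. Take $\sigma=1$, $H=4\sqrt{\ln N}$, the variables $x_0,x_1,\dots,x_m$, and the constraints

$$\tfrac12\big(x_j+x_0/\sqrt m\big)\le b_j\quad\forall j=1,\dots,m.$$

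Let $b_j^0=c_j^0=H$ for $j\ge1$, and let $c_0^0=H\sqrt m$. With probability tending to one, all $b_j$ and $c_j$ with $j\ge1$ lie in $[H/2,2H]$. The optimum is then an endpoint of the segment

$$x_0=t\sqrt m,\qquad x_j=2b_j-t,\qquad0\le t\le2\min_jb_j.$$

The slope of $F$ along this segment is $\sqrt m\,h_0-\sum_{j\ge1}h_j$, which is normal with variance $2m$. With probability tending to one, the other endpoint therefore has $\mathcal E\le\varepsilon:=N^{-1/3}$.

Both endpoints have $\|p\|_N\le K:=CH$, and they differ by at least $H$ in every $x_j$. Since $H$ is of order $\sqrt{\ln(1/\varepsilon)}$, the two sides of (3.10) are of the same order. The same example shows that the cutoff in (3.11) can be raised by at most a constant factor.
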